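# A RANDOMIZED ALMOST LINEAR TECHNIQUE FOR EXACT PORTFOLIO SELECTION WITH FEW INDICES AND SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-variance problem for $n$ assets with individual bounds, under a multiple-index model with positive residual variances. Let $m$ be the number of indices plus the number of side constraints. For every fixed $\varepsilon>0$, we find the exact optimal portfolio, with probability at least $1-1/n$, in $O(n^{1+\varepsilon}+m^{O(1/\varepsilon^2)})$ operations on real numbers, square roots included. The data may be integers of any size, or real numbers accompanied by any bound on an optimal dual solution. The same count holds for least absolute deviation regression and support vector machines in $m$ dimensions. It also holds, for arbitrary real data, for the tangency portfolio without short sales, where any upper bounds count as side constraints. Earlier exact methods whose count is linear in $n$ and independent of the data are at least exponential in $m$. Small subproblems are solved by the recently announced strongly polynomial algorithm for linear programming.

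---

Suppose that an investor can borrow and lend at one rate but cannot sell short. Under the usual assumptions, the proportions $x'$ held in the $n$ risky assets solve

$$\text{maximize } \mu^Tx'/(x'^TVx')^{1/2}\quad\text{subject to } e^Tx'=1,\ \ Cx'\le d,\ \ x'\ge0. \tag{1}$$

Here $\mu$ is the vector of expected excess returns, $V$ the covariance matrix and $e$ the vector of ones. Closely related is the mean-variance problem

$$\text{minimize } \tfrac12x^TVx-\mu^Tx\quad\text{subject to } Ax\le b,\ \ l\le x\le u, \tag{2}$$

in which bounds may be infinite. Pang [14] showed that if $\mu^Tx'>0$ for some feasible $x'$, then (1) is solved by normalizing the solution of (2) with $A=C-de^T$, $b=0$, $l=0$ and $u=\infty$.

In a multiple-index model, $V=\Sigma+LL^T$, where $\Sigma$ is a positive diagonal matrix and $L$ has few columns. A multiple-group model with a positive semi-definite group matrix also has this form. We denote by $m$ the number of columns of $L$ plus the number of rows of $A$. Pang exploited such structure in a parametric pivoting algorithm. His test problems took about $2n$ pivots, and a time roughly quadratic in $n$. This raises the question of what an exact solution has to cost when $m$ is much smaller than $n$.

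Three kinds of answer are known. Megiddo and Tamir [11], following Zemel's work on the linear case [17], solve such programs in $O(n)$ operations for fixed $m$, with a constant at least exponential in $m$. Other methods are polynomial in $m$, but their operation counts grow with the size of the data or the accuracy. Examples are the nearly linear method of van den Brand et al. [3] for the linear case, and the method of Cui, Li and Miao [7], which depends on the size of the constraint matrix. Finally, a strongly polynomial algorithm for linear programming was announced by OpenAI in 2026 and improved by Li, Tang and Fang [10]. Their bound is $O(n^{50})$ for a program with $n$ bounded variables, however few its other constraints.

Clarkson's sampling method [4] reduces a linear program with $n$ constraints and $m$ variables to a few small ones. It works because $m$ constraints determine the optimum. In (2), every asset that is held affects the solution, so that argument does not apply.

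Our aim is to obtain an exact method whose operation count is almost linear in $n$, polynomial in $m$, and independent of the data. To our knowledge no such method was known, even for least absolute deviation regression.

The result has three limitations. The method is randomized and may err with small probability. We count operations on real numbers and do not bound the lengths of the numbers; the exponents of $m$ are too large for practical use. Lastly, individual bounds are free in (2), but in (1) each upper bound is a row of $C$. So for Pang's model with $n$ upper bounds we obtain the efficient portfolio for any given positive risk tolerance, but not the exact tangency portfolio within the same count.

The paper is arranged as follows. Section 1 passes to a dual problem in $m$ variables and states the main theorems. Section 2 shows how exact solutions on a working set of assets yield approximate solutions of the whole problem. Section 3 chooses the working set so that these always give progress on many assets at once. Section 4 counts the operations. The Appendix treats the small quadratic programs at the bottom of the recursion.

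## 1. THE DUAL EQUIVALENCE

An *operation* is an arithmetic operation, a comparison or a square root on real numbers, or the drawing of a uniform or exponential random variable. We write $t^+=\max(t,0)$, take logarithms to base 2, and assume $n\ge4$. We use the following result.

**LP Theorem** ([10, Theorem 1]). *A linear program with real data can be solved exactly with a number of arithmetic operations and comparisons that is polynomial in its numbers of variables and constraints.*

Consider the problem

$$\text{minimize } F(y)=f(y)+\sum_{i=1}^n h_i(y),\qquad y\in R^m. \tag{3}$$

Each *term* $h_i$ depends on an affine function $r_i(y)=a_i^Ty+a_{i0}$ and is of one of three kinds:

- a *box term*, $h_i=\sigma_i+\max\{xr_i-\frac12\sigma_ix^2:\ -1\le x\le1\}$, where $\sigma_i\ge0$;
- a *ramp*, $h_i=\frac12(r_i^+)^2$;
- a *constraint*, equal to $0$ if $r_i\le0$ and to $+\infty$ otherwise.

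A box term is unchanged when $r_i$ is replaced by $-r_i$, and it satisfies

$$\tfrac12(|r_i|+\sigma_i)\le h_i\le|r_i|+\sigma_i. \tag{4}$$

The function $f$ is a *core of size $c$*. By this we mean that $f(y)=\min_z\{q(y,z):(y,z)\in Q\}$, where $Q$ is a polyhedron with at most $c$ variables and inequalities, $y$ is bounded on $Q$, and $q$ is a convex quadratic function bounded below on $Q$. In particular $c\ge m$.

We assume that $F$ is finite somewhere. A ramp equals $\min\{\frac12s^2:s\ge r_i\}$, and a box term equals $\sigma_i+\min_s(\frac12\sigma_is^2+|r_i-\sigma_is|)$. So (3) can be written as a convex quadratic program, and its minimizers $y$ form a nonempty polytope. We denote the lexicographically least of them by $y^*$.

**Theorem 1.** *Let $D$ be an integer with $1\le D\le\log n$. There is a randomized algorithm that finds $y^*$ with probability at least $1-1/n$ in*

$$n^{1+1/D}\,(m\log n)^{O(D)}\,c^{O(1)}$$

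*operations. In particular, for each fixed $\varepsilon>0$, $O(n^{1+\varepsilon}+c^{O(1/\varepsilon^2)})$ operations suffice.*

*Remark 1.* The LP Theorem comes from recent preprints. Without it, Theorem 1 holds if the solution of a linear program of dimensions $(c\log n)^{O(1)}$ is counted as one operation.

*Remark 2.* Up to affine functions, box terms include the absolute value, the hinge loss and Huber's loss. So (3) covers least absolute deviation, quantile and Huber regression and the support vector machine, given a bound on a solution. For integer data such a bound is obtained as in the next proof.

**Theorem 2.** *Let $V=\Sigma+LL^T$ as above, and fix $\varepsilon>0$. The exact solution can be found with probability at least $1-1/n$ in $O(n^{1+\varepsilon}+m^{O(1/\varepsilon^2)})$ operations for each of the following problems:*

*(i) a feasible problem (2) whose finite data are integers;*

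*(ii) a feasible problem (2) with real data, given a bound $\Omega$ on the norm of some solution of the dual problem (5) below;*

*(iii) problem (1) with real data, if $\mu^Tx'>0$ for some feasible $x'$.*

*Proof of Theorem 2.* Write $\frac12\|L^Tx\|^2=\max_v(v^TL^Tx-\frac12\|v\|^2)$ and attach multipliers $w\ge0$ to $Ax\le b$. With $y=(v,w)$ and $\rho=\mu-Lv-A^Tw$, the dual of (2) is

$$\underset{w\ge0}{\text{minimize}}\ \ \tfrac12\|v\|^2+b^Tw+\sum_i\max\{\rho_ix-\tfrac12\Sigma_{ii}x^2:\ l_i\le x\le u_i\}. \tag{5}$$

It has a solution, and at any solution the unique maximizers in (5) form the solution of (2).

Shift and scale $x$ in the $i$-th summand. The summand becomes an affine function of $y$ plus a box term if both bounds are finite, or plus a ramp if only one is. If neither is finite, it is a convex quadratic. We put the affine and quadratic parts into the core, together with $w\ge0$ and $\|y\|_\infty\le\Omega$. Then $c=O(m)$, and Theorem 1 gives (ii).

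For (i), let $U\ge2$ bound the absolute values of the data. Once the optimal active set is fixed, the Kuhn-Tucker conditions in $x$, $v$ and the multipliers form a solvable system of $O(n+m)$ linear equations and inequalities with integer coefficients bounded by $U$. By Cramer's rule we may take $\Omega=((n+m)U)^{O(n+m)}$. Such a number is computed by $O(\log(n+m))$ squarings.

For (iii) no bound is needed. The proof of Theorem 1 uses the boundedness of $y$ only to ensure that each auxiliary program has a lexicographically least minimizer. In (iii), $b=0$ and all terms are ramps. Each auxiliary objective is then $\frac12\|v\|^2$ plus a nonnegative convex function. Its minimizers form a nonempty polyhedron on which $v$ is constant and $w\ge0$, so a least one exists. ∎

## 2. THE WORKING SET APPROACH

The algorithm is recursive. We keep the letter $n$ for the original number of terms, and write $n'\le n$ for the number in the current problem. The letter $P$ stands for any quantity bounded by $(m\log n)^{O(1)}$. With $C_0$ a large absolute constant, put

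$$K=\lceil C_0m\log^2n\rceil,\quad \nu=16mK,\quad \eta=\frac1{16\nu^2},\quad \Gamma=(4n)^{m+2},\quad \zeta=\frac1{10n\Gamma}.$$

The point $y^*$ does not change if a term is replaced by a function that is nowhere smaller and agrees with it at $y^*$. We shall make three replacements of this kind.

(a) A ramp with $r_i(y^*)\ge0$ becomes the *square* $\frac12r_i^2$.

(b) A ramp with $r_i(y^*)\le0$ becomes the constraint $r_i\le0$.

(c) Suppose that a box term has a maximizer $x>-1$ at $y^*$. Then we drop the bound $x\ge-1$, which by concavity in $x$ leaves the value at $y^*$ unchanged. If $\sigma_i>0$, the term becomes $r_i+\frac12\sigma_i$ plus the ramp of $(\sigma_i-r_i)/\sqrt{\sigma_i}$. If $\sigma_i=0$, it becomes $r_i$ plus the constraint $-r_i\le0$.

Whenever a subproblem is formed, squares and affine functions are added to $q$. This does not increase the size of the core.

Replacements will be justified by a bound on $F(y)-F(y^*)$, as in the safe screening rules of [8].

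**Lemma 1.** *Suppose that $F(y)-F(y^*)\le\gamma$. Then*

$$\sum_{\rm ramps}\big(r_i^+(y)-r_i^+(y^*)\big)^2+\sum_{\rm squares}\big(r_i(y)-r_i(y^*)\big)^2\le2\gamma. \tag{6}$$

*Moreover, (c) applies to every box term with $h_i(y)>2\gamma$, once the sign of $r_i$ is chosen so that $r_i(y)\ge0$.*

*Proof.* Box terms, ramps and squares are finite convex functions of $r_i$. By the sum rule, they have subgradients $x_i^*$ at $r_i(y^*)$ such that $-\sum x_i^*a_i$ is a subgradient at $y^*$ of the rest of $F$. Hence the nonnegative numbers

$$\Delta_i=h_i(y)-h_i(y^*)-x_i^*\big(r_i(y)-r_i(y^*)\big)$$

have sum at most $\gamma$.

For a square, $\Delta_i=\frac12(r_i(y)-r_i(y^*))^2$. For a ramp, $x_i^*=r_i^+(y^*)$, and
$$\Delta_i=\tfrac12r_i^+(y)^2+\tfrac12(x_i^*)^2-x_i^*r_i(y)\ge\tfrac12\big(r_i^+(y)-x_i^*\big)^2.$$
This gives (6). For a box term, $x_i^*$ is a maximizer at $y^*$. If $x_i^*=-1$ and $r_i(y)\ge0$, then $\Delta_i\ge r_i(y)+\frac12\sigma_i\ge\frac12h_i(y)$, so that $h_i(y)\le2\gamma$. ∎

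The *weight* of a linear combination is the sum of the absolute values of its coefficients. The next lemma follows the peeling idea of Agarwal, Har-Peled and Yu [1].

**Lemma 2.** *Let at most $2n'$ vectors be given in dimension $p\le m+2$, and let $k\ge1$. In $n'P$ operations one can select $k$ disjoint, linearly independent, possibly empty sets of them, called layers, with the following property. For each layer, every unselected vector is a combination of the vectors of that layer with weight at most $\Gamma$.*

*Proof.* Take any set of vectors as the rows of a matrix and perform Gaussian elimination with partial pivoting. All multipliers are at most 1 in absolute value. By induction, the $j$-th reduced pivot row is a combination of the original pivot rows with weight at most $2^{j-1}$. So every row is a combination of the original pivot rows with weight less than $2^p$.

Place the given vectors at the leaves of a balanced binary tree. At each inner node, store the pivot rows of the union of the sets stored at its children. The set at the root represents all the vectors with weight at most $2^{p\lceil\log2n\rceil}\le\Gamma$. Take it as a layer, delete its members from the leaves, recompute their ancestors, and repeat. Each deletion costs $O(p^3\log n)$ operations. ∎

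Now let a *working set* $W$ of box terms and ramps be given. The other box terms and ramps are said to be *outside*. Let $G(y)$ be the sum of the outside box terms. Let $S(y)=\frac12s(y)^2$ be the sum of the outside ramps, so that $s(y)$ is the Euclidean norm of their values $r_i^+(y)$. A *subproblem* is a problem (3) whose terms are those of $W$ and whose core has size at most $c+P$.

**Theorem 3.** *With the exact solution of $P$ subproblems and $(n'+c^{O(1)})P$ further operations, and with probability of failure at most $P2^{-K}$, one can*

*(i) find $y^*$, if there are no outside terms;*

*(ii) in any case, find $y$ such that*

$$F(y)-F(y^*)+\tfrac\zeta2G(y^*)+\tfrac\eta6S(y^*)\ \le\ \gamma(y):=\zeta G(y)+\eta S(y). \tag{7}$$

The error in (7) is small relative to the outside terms alone, however large the rest of $F$ may be. The proof needs two lemmas.

The first replaces the outside ramps by a few maxima. It uses the max-stability of reciprocal exponential variables, as do Woodruff and Zhang [16]. Let $E_{ij}$ be independent exponential variables of mean 1. With $i$ ranging over the outside ramps, put

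$$\theta_j(y)=\max_i\frac{r_i^+(y)}{\sqrt{E_{ij}}},\qquad \hat s(y)=\frac1{J\sqrt\pi}\sum_{j=1}^J\theta_j(y).$$

An empty maximum is zero.

**Lemma 3.** *Let $\alpha=\eta/6$. For a suitable $J\le P$, the following hold together with probability at least $\frac12$: $\hat s(y)\ge(1-\alpha)s(y)$ for all $y$, and $\hat s(y^*)\le(1+\alpha)s(y^*)$.*

*Proof.* Both statements are trivial where $s$ vanishes. If $s(y)>0$, then $\theta_j(y)/s(y)$ exceeds $\tau$ with probability $1-\exp(-\tau^{-2})\le\tau^{-2}$, and its mean is $\sqrt\pi$.

Consider the events $\{\theta_j(y)>t\}$, for $y\in R^m$ and $t\ge0$. Which of $J$ given trials belong to such an event is decided by the signs of at most $nJ$ affine functions of $(y,t)$. So at most $\Pi(J)=(2nJ+1)^{m+1}$ patterns occur. By the theorem of Vapnik and Chervonenkis [15], for $J\ge2/\beta^2$, the probability that the frequency of some event differs from its probability by more than $\beta$ is at most $4\Pi(2J)\exp(-\beta^2J/8)$. Take $\beta=\alpha^2/16$, and choose $J\le P$ so that this bound is at most $\frac14$.

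Suppose that no such deviation occurs, and let $T=8/\alpha$. Integrating the frequencies over $0\le\tau\le T$ shows that, for every $y$ with $s(y)>0$, the average over $j$ of $\min(\theta_j/s,T)$ lies between $\sqrt\pi-1/T-\alpha/2$ and $\sqrt\pi+\alpha/2$. This gives the first statement.

At the single point $y^*$, the average of $(\theta_j/s-T)^+$ has mean at most $1/T$. It is therefore at most $\alpha/2$ with probability at least $\frac34$. This gives the second. ∎

The outside box terms need a much higher accuracy. We obtain it by combining the cuts of an ellipsoid method, in the manner of the accuracy certificates of [12].

We use two standard facts [13]. A central cut reduces the volume of the enclosing ellipsoid in $R^p$ by a factor of at least $\exp(1/(2p+2))$. A convex function that varies by at most $B$ on a cube or simplex of dimension $p$ can be minimized to within $\delta$ using a number of values, subgradients and operations polynomial in $p$ and $\log(B/\delta)$.

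**Lemma 4.** *Let $g$ be convex. Suppose that we can minimize exactly the sum of $g$ and any maximum of at most $2m+5$ affine functions. Then $P$ such minimizations and $n'P$ operations yield $y$ with*

$$g(y)+(1-\zeta/2)\,G(y)\le\min(g+G).$$

*Proof.* With $i$ ranging over the outside box terms, define the compact convex set

$$Z=\Big\{\sum_i(x_ia_i,\ x_ia_{i0},\ \omega_i\sigma_i):\ |x_i|\le1,\ -1\le\omega_i\le1-\tfrac12x_i^2\Big\}.$$

Its support function takes the value $G(y)$ at $(y,1,1)$. A linear function can be maximized over $Z$ term by term. If $Z=\{0\}$, we simply minimize $g$.

Otherwise, note that $Z$ contains the vectors $\pm(a_i,a_{i0},0)$ and $\pm(0,0,\sigma_i)$, and lies in the sum of the segments that they span. Take one layer of these vectors as a basis of the span of $Z$. Let $B_1$ be the unit $\ell_1$-ball in these coordinates, and $\psi$ the support function of $Z$. Then

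$$B_1\subseteq Z\subseteq2n\Gamma B_1,\qquad \psi(v)\ge\|v\|_\infty,\qquad G(y)=\psi(\phi(y)),$$

where $\phi$ is a known affine map.

Let $\delta=\zeta/10$. Run the ellipsoid method, starting from a ball that contains $Z$. A center $\bar z$ outside $2n\Gamma B_1$ is cut off by its sign vector. At any other center $\bar z$, minimize $\psi(v)-\bar z^Tv$ over $\|v\|_\infty\le1$ to within $\delta$. If a negative value is found, then $v$ separates $\bar z$ from $Z$, and we cut with it.

If not, then $\bar z^Tv\le(1+\delta)\psi(v)$ for all $v$, so $\bar z/(1+\delta)\in Z$. In that case we minimize

$$g(y)+\max\{\bar z^T\phi(y)/(1+\delta),\ \|\phi(y)\|_\infty\}.$$

The maximum here is at most $G(y)$ for every $y$. Let $y_j$ be the minimizer, $\phi_j=\phi(y_j)$, and $\tau_j$ the value of the maximum at $y_j$. Then

$$g(y_j)+\tau_j\le\min(g+G). \tag{8}$$

If $\tau_j=0$, then $G(y_j)=0$ and we return $y_j$. Otherwise we keep the half-space $(z-\bar z)^T\phi_j\ge0$. Thus the ellipsoid always contains

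$$Z'=\{z\in Z:\ z^T\phi_j\ge(1+\delta)\tau_j\text{ for all }j\}.$$

We stop when its volume is less than that of $\delta B_1$, which takes $P$ steps. At least one $y_j$ has then been computed, since otherwise $Z'=Z$.

Suppose that some $z\in Z$ had $z^T\phi_j\ge(1+4\delta)\tau_j$ for all $j$. Since $\|\phi_j\|_\infty\le\tau_j$ and $(1-\delta)(1+4\delta)-\delta\ge1+\delta$, the set $(1-\delta)z+\delta B_1$ would lie in $Z'$. This is impossible. By the minimax theorem, the minimum of $\psi(\sum_j\xi_j\phi_j/\tau_j)$ over probability vectors $\xi$ is therefore at most $1+4\delta$. This function takes values in $[0,2n\Gamma]$, so we can find $\xi$ at which it is at most $1+5\delta$.

Let $\lambda$ be the probability vector proportional to $(\xi_j/\tau_j)$, and put $y=\sum\lambda_jy_j$. Then $G(y)\le(1+5\delta)\sum\lambda_j\tau_j$. Hence

$$g(y)+(1-5\delta)G(y)\le\sum_j\lambda_j\big(g(y_j)+\tau_j\big),$$

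and (8) completes the proof. ∎

*Proof of Theorem 3.* We use Clarkson's reweighting algorithm [4], in the general form given in [9]. Suppose that a convex function on $R^p$ is to be minimized subject to $N$ consistent linear inequalities, with ties broken lexicographically, and that an optimum exists for every subset of the inequalities. By Helly's theorem, at most $p$ inequalities determine each optimum. The algorithm finds the overall optimum in an expected $O(p\log N)$ iterations. Each iteration solves the problem for $O(p^2)$ of the inequalities and evaluates all $N$. If a run is cut off at twice this bound and attempted up to $K$ times, the probability of failure is at most $2^{-K}$.

For (i), apply this algorithm to the constraint terms, putting the sampled inequalities into the core.

For (ii), draw the $E_{ij}$ and put $\hat S=\frac12(1-2\alpha)^2\hat s^2$. Let $g$ be $F$ with the outside box terms deleted and $S$ replaced by $\hat S$. To minimize $g$ plus a maximum of a few affine functions, treat $\theta_1,\dots,\theta_J\ge0$ as variables. Apply Clarkson's algorithm in the $m+J$ variables $(y,\theta)$ to the constraint terms and the inequalities $r_i(y)\le\sqrt{E_{ij}}\,\theta_j$. Each sampled program is a subproblem in our sense. Its solution $y$ determines $\theta$, because the objective increases strictly with each $\theta_j$.

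We may therefore apply Lemma 4 to $g$ and $(1-\zeta/2)G$, which is again a sum of box terms. We obtain $y$ with

$$g(y)+(1-\zeta)G(y)\le g(y^*)+(1-\zeta/2)G(y^*).$$

In the event of Lemma 3, $\hat S(y)\ge(1-6\alpha)S(y)$ and $\hat S(y^*)\le(1-\alpha)S(y^*)$, and (7) follows.

Repeat this $K$ times independently, and keep the point with the least value of $F(y)-\gamma(y)$. If any of the $K$ points satisfies (7), so does this one. Each evaluation of $f$ is a quadratic program of size $c$, which takes $c^{O(1)}$ operations by the Appendix. ∎

The accuracy $\eta$ is in general too coarse for (6) to settle the sign of any single $r_i(y^*)$. But (6) does show that most of the values $r_i^+(y)$ are nearly right, and in dimension $m$ a small sample of right values controls most of the others. The sampling estimate below is that of Cohen et al. [5].

**Lemma 5.** *Suppose that $S(y)>0$ and $F(y)-F(y^*)\le2\eta S(y)$. In $n'P$ operations, with probability of failure at most $P2^{-K}$, one can find a set $\mathcal A$ of outside ramps such that*

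$$\sum_{i\in\mathcal A}r_i(y)^2\ge\tfrac34s(y)^2\qquad\text{and}\qquad r_i(y^*)\ge\tfrac12r_i(y)>0\ \text{ for } i\in\mathcal A.$$

*Proof.* For the outside ramps with $r_i(y)>0$, define the probabilities $\pi_i=r_i(y)^2/s(y)^2$ and the vectors $v_i=a_i/r_i(y)$. Draw $K$ samples, each consisting of $\nu$ independent indices with distribution $\pi$. Put $i$ into $\mathcal A$ if, for every sample, the matrix $\sum_{j\in\text{sample}}v_jv_j^T-v_iv_i^T$ is positive semi-definite.

Call $i$ *bad* if $|v_i^T(y-y^*)|>1/(2\sqrt\nu)$. A bad index has $|r_i^+(y)-r_i^+(y^*)|\ge r_i(y)/(2\sqrt\nu)$. By (6), the bad indices have total probability at most $8\eta\nu=1/(2\nu)$. So with probability at least $1-2^{-K}$, some sample contains no bad index. Every $i\in\mathcal A$ then has $(v_i^T(y-y^*))^2\le\frac14$, which gives the second inequality.

Next, take any $\nu+1$ vectors $v_j$, and let $H^\dagger$ be the pseudo-inverse of $\sum v_jv_j^T$. A vector that fails the above test against the other $\nu$ has $v_j^TH^\dagger v_j>\frac12$. These numbers sum to at most $m$, so at most $2m$ vectors fail. By symmetry, one sample rejects an expected $\pi$-mass of at most $2m/(\nu+1)$. The $K$ samples together reject an expected mass of at most $\frac18$. The first inequality therefore holds with probability at least $\frac12$. It can be checked, so we repeat the draw until it holds, at most $K$ times. ∎

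## 3. THE CHOICE OF THE WORKING SET

Fix an integer $k\ge1$. We want a working set of $O(mk)$ terms that guarantees progress on $k$ terms, whichever outside terms turn out to dominate the error (7).

For box terms, layers will do. The ramps are harder. Lemma 5 may settle only one of them, and a very negative value of $r_i(y)$ does not determine the sign of $r_i(y^*)$. However, by (6), $r_i(y)$ is close to $r_i(y^*)$ if $a_i$ is a combination of small weight of the vectors belonging to squares. We build such combinations by Gaussian elimination, arranged so that any newly found square can serve as a pivot row for $k$ ramps.

Each ramp has a *level* $\ell\in\{1,\dots,m+1\}$ and a *reduced vector* $\tilde a_i$, subject to the following condition.

(E) *The first $\ell-1$ coordinates of $\tilde a_i$ vanish, and $a_i-\tilde a_i$ is a combination, of weight at most $2^{\ell-1}-1$, of vectors $a_j$ that belong to squares.*

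At level $m+1$ we have $\tilde a_i=0$. For a ramp of that level, Lemma 1 gives

$$|r_i(y)-r_i(y^*)|\le2^m\sqrt{2\gamma}\quad\text{whenever } F(y)-F(y^*)\le\gamma. \tag{9}$$

**Algorithm for problem (3).**

*Step 0 (Initialization).* Give each ramp level 1 and $\tilde a_i=a_i$. Do the same for any ramp created later.

*Step 1 (Working set).* Let $W$ consist of:

- the box terms in $k$ layers of the vectors $(a_i,a_{i0},\sigma_i)$ of all box terms;
- for each $\ell\le m$, the $k$ ramps of level $\ell$ with the smallest $|\tilde a_{i\ell}|$, or all ramps of that level if there are fewer;
- the ramps in $k$ layers of the vectors $(a_i,a_{i0})$ of all ramps of level $m+1$.

Then $|W|\le3(m+1)k$.

*Step 2 (Main computation).* Find $y$ satisfying (7), and let $\gamma=\gamma(y)$. If $\gamma=0$, replace each outside ramp by the constraint $r_i\le0$ and each outside box term by the constraints $\pm r_i\le0$. Then find $y^*$ by Theorem 3(i) and terminate. If $\gamma>0$, go to Step 3 when $\eta S(y)\le\zeta G(y)$, and to Step 4 otherwise.

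*Step 3 (Dropping bounds).* Apply (c), as in Lemma 1, to each box term of $W$ with $h_i(y)>2\gamma$. Go to Step 1.

*Step 4 (Elimination).* Find $\mathcal A$ by Lemma 5, and apply (a) to its members. If all of them had level $m+1$, go to Step 5. Otherwise choose $j\in\mathcal A$ of some level $\ell\le m$. For each ramp $i\in W$ of level $\ell$, set

$$\tilde a_i\leftarrow\tilde a_i-(\tilde a_{i\ell}/\tilde a_{j\ell})\,\tilde a_j,$$

reading $0/0$ as $0$, and raise its level by one. Go to Step 1.

*Step 5 (Sign test).* Find the ramps of level $m+1$ in $W$ with $|r_i(y)|>2^m\sqrt{2\gamma}$. If there are fewer than $k$, return to Step 2 with the same $W$. Otherwise apply (a) or (b) to each of them, according to the sign of $r_i(y)$, and go to Step 1.

A *round* lasts from one execution of Step 1 to the next. A term *advances* when it is replaced or its level is raised.

**Theorem 4.** *Suppose that no call to Theorem 3 or Lemma 5 fails. Then the algorithm preserves $y^*$ and condition (E). Each round executes Step 2 at most $O(m\log n)$ times, and in each round but the last at least $k$ terms advance. Consequently there are at most $(m+2)n'/k+1$ rounds.*

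*Proof.* We consider the four ways in which a round can end.

1. *It ends in Step 2.* Here $\gamma=0$, so (7) forces $G(y^*)=S(y^*)=0$. Each outside ramp has $r_i(y^*)\le0$. By (4), each outside box term has $\sigma_i=0$ and $r_i(y^*)=0$. The replacements are therefore valid.

2. *It ends in Step 3.* Here $0<\gamma\le2\zeta G(y)$. For fixed $y$, the quantity $|r_i(y)|+|\sigma_i|$ is a seminorm of the vector $(a_i,a_{i0},\sigma_i)$. By (4) and Lemma 2, each of the $k$ layers contains a box term with
$$h_i(y)\ge G(y)/(2n\Gamma)=5\zeta G(y)>2\gamma.$$
These $k$ terms advance, and Lemma 1 justifies the replacements.

3. *It ends in Step 4.* Whenever this step is reached, $\gamma<2\eta S(y)$. So Lemma 5 applies and justifies the use of (a). Since $j$ was outside, $W$ contains exactly $k$ ramps of level $\ell$, and each has $|\tilde a_{i\ell}|\le|\tilde a_{j\ell}|$. The update annihilates the $\ell$-th coordinate with a multiplier $\beta$ satisfying $|\beta|\le1$. The new value of $a_i-\tilde a_i$ is the old one plus $\beta a_j-\beta(a_j-\tilde a_j)$, and $j$ is now a square. Its weight is at most $2(2^{\ell-1}-1)+1=2^\ell-1$. Thus (E) is preserved and $k$ terms advance.

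4. *It ends in Step 5.* By (9), the signs used are those at $y^*$. At least $k$ terms advance.

It remains to bound the number of returns from Step 5 to Step 2. Number the passes of a round that reach Step 5 by $t=1,2,\dots$. Let $s_t$ and $\gamma_t$ be the values of $s(y)$ and $\gamma$ in Step 2 of pass $t$. Then

$$\sqrt{2\gamma_t}\le\sqrt{2\eta}\,s_t\le s_t/10.$$

Consider the vector of values $r_i^+$ over the ramps that remain outside after pass $t$. At the point $y$ of that pass its norm is at most $s_t/2$, by Lemma 5. By (6), its norm at $y^*$ is at most $0.6s_t$. Applying (6) in pass $t+1$ shows that this same norm is at least $0.9s_{t+1}$. Hence $s_{t+1}\le\frac23s_t$.

In the first pass, some $j\in\mathcal A$ has $r_j(y)^2\ge3s_1^2/(4n)$, and so $r_j(y^*)\ge s_1/(3\sqrt n)$. This ramp had level $m+1$ and was outside when $W$ was chosen. By Lemma 2, each of the $k$ layers of level $m+1$ contains a ramp with

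$$|r_i(y^*)|\ge s_1/(3\Gamma\sqrt n).$$

Once $2^{m+1}(\frac23)^{t-1}<1/(3\Gamma\sqrt n)$, inequality (9) shows that all $k$ of these ramps pass the sign test. This happens for some $t=O(m\log n)$.

Finally, a term advances at most once as a box term, $m$ times in level, and once more when it ceases to be a ramp. This bounds the number of rounds. ∎

## 4. THE OPERATION COUNT

*Proof of Theorem 1.* Let $k_j=\lceil n^{1-j/D}\rceil$ for $j=0,\dots,D$. The original problem has depth 0. A problem of depth $j<D$ is solved by the algorithm of Section 3 with $k=k_{j+1}$, and its subproblems have depth $j+1$.

A problem of depth $j$ thus has at most $3(m+1)k_j$ terms. The dimension of $y$ is $m$ at every depth. So the core grows only additively, and its size never exceeds $c+DP$.

A problem of depth $D$ has at most $3(m+1)$ terms. We write it as one convex quadratic program and solve it by the Appendix. The optimal set is the polyhedron of feasible points that have the same gradient and the same linear part of the objective as the solution found. Then $m$ linear programs give the lexicographically least $y$. All this takes $Pc^{O(1)}$ operations.

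By Theorem 4, a problem of depth $j<D$ takes $O(m^2n^{1/D})$ rounds. Each round solves $P$ subproblems and uses $(k_j+c^{O(1)})P$ other operations. There are consequently at most $(Pn^{1/D})^j$ problems of depth $j$, and the work done at that depth is at most

$$(Pn^{1/D})^{j+1}k_j\,c^{O(1)}\le2P^{j+1}n^{1+1/D}c^{O(1)}.$$

At depth $D$ there are at most $P^Dn$ problems. Summing over the depths gives the stated count.

Theorem 3 and Lemma 5 are called at most $nP^{O(D)}$ times. Each call has probability at most $P2^{-K}$ of being the source of the first failure. Since $D\le\log n$ and $\log P=O(\log(C_0m\log n))$, the total probability is below $1/n$ when $C_0$ is large enough. We halt the algorithm if it exceeds its operation bound.

For the last statement, take $0<\varepsilon\le1$ and $D=\lceil3/\varepsilon\rceil$. If $n<2^D$, solve the problem directly by the Appendix. Otherwise the count is $O(n^{1+\varepsilon/2}c^{a/\varepsilon})$ for an absolute constant $a$. If $c^{a/\varepsilon}\le n^{\varepsilon/2}$, this is $O(n^{1+\varepsilon})$. If not, then $n<c^{2a/\varepsilon^2}$, and the count is $O(c^{O(1/\varepsilon^2)})$. ∎

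## APPENDIX

Here we supply the subroutine for small quadratic programs, since we know of no published source for it. The Kuhn-Tucker conditions of a solvable convex quadratic program form a feasible linear complementarity problem

$$w=Mx+q\ge0,\qquad x\ge0,\qquad x^Tw=0, \tag{10}$$

with $M+M^T$ positive semi-definite. Every such feasible problem has a solution [6]. The notation in this Appendix is independent of that above.

**Theorem.** *A feasible problem (10) of order $N$, with $M+M^T$ positive semi-definite, can be solved with $N^{O(1)}$ operations and $N^{O(1)}$ linear programs of dimensions $N^{O(1)}$. By the LP Theorem, it can thus be solved in $N^{O(1)}$ operations.*

Compute $R$ with $R^TR=\frac12(M+M^T)$. Let $X$ be the polyhedron of feasible points $z=(x,w)$, and let $\bar v$ be the index complementary to $v$. Put $g(z)=x^Tw$ and $\langle z,z'\rangle=\sum_vz_vz'_{\bar v}$. On $X$, the gap $g$ is convex, and

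$$g(z)+g(z')=\langle z,z'\rangle+\|R(x-x')\|^2. \tag{11}$$

Fix a solution $z^*$ that is a vertex of $X$. Let $I$ be the set of indices $v$ for which neither $z_v$ nor $z_{\bar v}$ vanishes identically on $X$. It is found by $2N$ linear programs. For $v\in I$ and $\gamma>0$, define

$$U_v(\gamma)=\sup\{z_v:\ z\in X,\ g(z)\le\gamma\}.$$

This is the analogue of the max central path of [2]. The function $U_v$ is nondecreasing. Shrinking toward $z^*$ shows that $U_v(\lambda\gamma)\le\lambda U_v(\gamma)$ for $\lambda\ge1$.

**Lemma 6.** $\gamma\le U_v(\gamma)U_{\bar v}(\gamma)\le2\gamma$.

*Proof.* The upper bound follows from (11). For the lower bound, let the pair in question be $(x_i,w_i)$, and minimize $g-\gamma\ln(x_iw_i)$ over $X$.

By (11), this function depends only on $(x_i,w_i,\langle z,z^*\rangle,Rx)$, which ranges over a polyhedron. Also by (11), $x_i$ and $w_i$ are at most a constant times $1+g$. So the level sets in that polyhedron are compact, and the minimum is attained.

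At a minimizer, $w+M^Tx=\alpha+M^T\beta$, where $\alpha,\beta\ge0$, $\alpha_i=\gamma/x_i$, $\beta_i=\gamma/w_i$, and $\alpha_jx_j=\beta_jw_j=0$ for $j\ne i$. Hence

$$0\ge(x-\beta)^T(w-\alpha)\ge\sum_{j\ne i}x_jw_j+\frac{(x_iw_i-\gamma)^2}{x_iw_i}.$$

It follows that $g(z)=x_iw_i=\gamma$. ∎

Call a number *simple* if it is a quotient of two integer polynomials in the entries of $M$, $q$ and $R$, each of degree at most $\Delta$ and with coefficients of absolute sum at most $2^\Delta$. Here $\Delta$ is a sufficiently large fixed polynomial in $N$. A count of the same kind as the following is used for minors in OpenAI's linear programming algorithm; see [10, Section 4.2].

**Lemma 7.** *If $p_1,\dots,p_J$ are simple, $p_1\ge2$, and $p_{j+1}\ge p_j^2$ for all $j$, then $J=O(N^2\log2N)$.*

*Proof.* By induction, $p_j\ge2p_1\cdots p_{j-1}$. So when the $2^J$ products of subsets of the $p_j$ are listed in increasing order, each is at least twice its predecessor. The $2^{2^J}$ sums of subsets of these products are therefore distinct.

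Multiply the sums by the product of the $J$ denominators. They become values of integer polynomials in at most $3N^2$ variables, of degree at most $J\Delta$, with coefficients at most $2^{J(\Delta+1)}$ in absolute value. Counting such polynomials gives

$$2^J\le\big(J(\Delta+1)+2\big)(J\Delta+1)^{3N^2},$$

and the bound follows. ∎

*Proof of the theorem.* Put $\kappa=3N$ and $B=4096N^3\kappa^{14}$. We stop whenever a point of gap zero appears. We use three constructions.

1. *Estimating $U$.* Given $\hat z\in X$ with gap $\gamma>0$, let
$$Y=\{z\in X:\ \langle z,\hat z\rangle\le2\gamma,\ \ \|R(x-\hat x)\|_\infty\le\sqrt{2\gamma}\}.$$
By (11), $Y$ contains all points of gap at most $\gamma$, and $g\le\kappa\gamma$ on $Y$. So the linear programming values $u_v=\max_Yz_v$ satisfy $U_v(\gamma)\le u_v\le\kappa U_v(\gamma)$.

2. *Finding a vertex.* Given positive numbers $t_v$ for $v\in I$, find a vertex of $X$ that minimizes $\sum_{v\in I}z_v/t_v$. If $t_v\ge z_v^*$ for all $v\in I$, this vertex has $z_v\le2Nt_v$, and so its gap is at most $4N^3\max_vt_vt_{\bar v}$. For $t=u$ the gap is at most $8N^3\kappa^2\gamma$.

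3. *Reducing the gap by the factor $B$.* On $Y$, (11) expresses $g$ as an affine function plus $N$ squares of quantities in $[-\sqrt{2\gamma},\sqrt{2\gamma}]$. Interpolate each square linearly on $h$ equal intervals, and minimize over $Y$. Since $z^*\in Y$, this linear program gives a point of gap at most $2N\gamma/h^2$. Apply constructions 1 and 2 to that point. For a suitable $h=N^{O(1)}$, we obtain a vertex of gap at most $\gamma/B$.

We now generate vertices $z^0,z^1,\dots$, with gaps $\gamma_k$ and estimates $u^k$. The first is arbitrary, and the second comes from construction 3. For $k\ge1$, we take as $z^{k+1}$ the better of two vertices. One comes from construction 3 at $z^k$. The other comes from construction 2 with the extrapolated values

$$t_v=8\kappa^3(u_v^k)^4/(u_v^{k-1})^3.$$

Let $\rho_k=\gamma_{k-1}/\gamma_k$, so that $\rho_k\ge B$. For $v\in I$ with $z_v^*>0$, let $H_v^k=U_v(\gamma_k)/z_v^*$. This is at least 1 and nonincreasing in $k$. There are two cases.

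*Case A: $t_v\ge z_v^*$ for all $v\in I$.* By Lemma 6, $t_vt_{\bar v}\le1024\kappa^{14}\gamma_k/\rho_k^3$. Hence $\rho_{k+1}\ge\rho_k^3/B\ge\rho_k^2$. The $\rho_k$ are simple, by Cramer's rule. By Lemma 7, this case occurs at most $O(N^2\log2N)$ times in succession.

*Case B: $t_v<z_v^*$ for some $v$.* The bounds on $u$ then give $H_v^{k-1}>2(H_v^k)^{4/3}$.

A basic optimal dual solution in construction 1 gives $u_v^k=\alpha+\beta\sqrt{2\gamma_k}$, where $\beta\ge0$ is the sum of the multipliers of the norm constraints. Both $\alpha$ and $\beta$ are simple, by Cramer's rule. Also $\alpha\ge0$ by weak duality, because $z^k$ remains feasible when the bound $\sqrt{2\gamma_k}$ is replaced by 0. Thus the simple number $(\alpha^2+2\beta^2\gamma_k)/(z_v^*)^2$ lies between $\frac12(H_v^k)^2$ and $\kappa^2(H_v^k)^2$.

Fix $v$ and any finite part of the run. List the values $H_v^k$ at the occurrences of Case B for this $v$, in reverse order. Each is more than twice the $\frac43$-th power of the one before. Discard the first $O(\log2N)$ and keep every third of the rest. Since $(\frac43)^3>2$, the corresponding simple numbers satisfy the hypothesis of Lemma 7. So Case B occurs $O(N^2\log2N)$ times for each $v$.

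A solution is therefore reached within $O(N^5\log^22N)$ iterations. ∎
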